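# Deploying Lipschitz Gumbel–Softmax Feature Acquisition Policies via Extrapolated Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies for active feature acquisition (AFA) are often trained through a Gumbel–Softmax relaxation, in which each step reveals a fraction of every available feature. At test time, features can only be bought whole. We determine how many must be bought to reproduce the relaxed policy. Consider $k$ steps at temperature $\tau$, with networks that are $\Lambda$-Lipschitz in the mask. Let $\gamma=2\tau/(2-\tau)$ for $\tau<1$ and $\gamma=2$ otherwise.

If $\tau<2/3$ and the predicted label probabilities are bounded below, a discrete policy samples **exactly** the label distribution of the relaxed policy on every instance. It buys $O(k(k\Lambda)^\gamma)$ features in expectation, however many features exist, and only $(1+o(1))k$ when $\tau\log(2k\Lambda)\to0$. For $\tau>2/3$, exact deployment admits no dimension-free bound. At every temperature, a per-instance budget of $O(k(k\Lambda/\varepsilon)^\gamma)$ achieves error $\varepsilon\ge e^{-k}$. For $\tau\ne1$, small $\varepsilon$, and policies that may use the step index, both rates are optimal up to constants. The lower bounds hold even for discrete policies that only have to match the relaxed accuracy.

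## 1 Introduction

In AFA, a learner pays for the features of an instance one at a time and then predicts its label. A feature may be useful only because it indicates what to buy next, so a good policy must account for several future decisions. These decisions are discrete, which obstructs backpropagation.

Differentiable AFA methods replace each decision by a Gumbel–Softmax sample (Jang et al., 2017; Maddison et al., 2017). Covert et al. (2023) and Ghosh & Lan (2023) differentiate through one acquisition. Aronsson & Haghir Chehreghani (2026), henceforth AH, relax the whole trajectory. They point out that the relaxed policy can profit from fractional observations that are unavailable at test time.

AH address this in two ways. *(i)* They show that, for fixed networks, the relaxed objective converges to the discrete one as $\tau\to0$. This limit does not control a policy trained at positive temperature. *(ii)* They use a straight-through rollout, whose forward pass is discrete but whose gradient is biased. A basic question remains: *can the performance of a relaxed policy be attained by a discrete policy, and at what cost?*

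We answer this question for Lipschitz networks by changing how the policy is deployed. Our contributions are as follows.

*(i)* We give an approximate deployment whose cost is polynomial in the horizon and independent of the number of features. For binary features, optimizing over Lipschitz relaxed policies at one inverse-logarithmic temperature then yields a nearly optimal discrete policy, with slightly more acquisitions (Section 3.1).

*(ii)* We introduce *extrapolated rollouts*, which remove the deployment error entirely when $\tau<2/3$ and label probabilities are bounded below. For smooth networks, fixed feasible sets and losses on the sampled label, the ordinary pathwise gradient is then unbiased for the deployed prediction loss (Section 3.2).

*(iii)* We prove lower bounds that match for $\tau\notin\{2/3,1\}$, in the ranges stated in Table 1. They identify $2/3$ as the threshold for exact deployment. Without the Gumbel noise, the cost can be exponential in the horizon (Section 3.3).

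Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Problem Formulation

Instances are vectors $x\in\mathcal X\subseteq\mathbb R^d$, with labels in a finite set $\mathcal Y$. A mask $m\in[0,1]^d$ defines the network input $x(m)=(m\odot x,m)$. Feature $a$ costs $c(a)\in(0,c_{\max}]$. We extend $c$ additively to sets and linearly to vectors.

**Relaxed Acquisition Process.** We use the fully relaxed rollout of AH, with their hard temperature absorbed into the logits. It starts from $\tilde m_0=0$. At step $t$ there is a nonempty set $\mathcal F_t$ of feasible features, and possibly a stopping action. With independent standard Gumbel noise $G_t$ on these actions,

$$
u_t=z_t(x(\tilde m_t))+G_t,\qquad
\tilde r_t=\operatorname{softmax}(u_{t,\mathcal F_t}/\tau),\qquad
\tilde m_{t+1}=\tilde m_t+(1-\tilde m_t)\odot\tilde r_t .
$$

Here $\tilde r_t$ is zero outside $\mathcal F_t$. The hard action is the maximizer of $u_t$ over $\mathcal F_t$. The available actions, the function $z_t$, and the decision to end the rollout may depend on $t$ and on earlier hard actions. The rollout ends at some $T\le k$.

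Let $q_t$ be the stopping coordinate of $\operatorname{softmax}(u_t/\tau)$, or zero if stopping is unavailable. Set $q_T=1$ and $\omega_t=q_t\prod_{s<t}(1-q_s)$. A predictor $f$ returns a distribution on $\mathcal Y$. The *label law* and the relaxed objective are

$$
\Pi(x)=\mathbb E\sum_{t\le T}\omega_tf(x(\tilde m_t)),\qquad
\tilde J=\mathbb E\sum_{t\le T}\omega_t\Big[\ell(f(x(\tilde m_t)),y)+\alpha\sum_{s<t}c(\tilde r_s)\Big].
$$

The second expectation includes the data, and $\alpha\ge0$. Relaxed accuracy always refers to a label drawn from $\Pi(x)$.

We call $u=(u_t)_{t<T}$ the *path*. The masks, feasible sets and weights $\omega_t$ are functions of the path alone.

**Definition 1 (Regularity).** For $\Lambda\ge1$, a relaxed policy is *$\Lambda$-regular* if, for all $x\in\mathcal X$, all $m,m'\in[0,1]^d$ and every $z_t$,

$$
\|z_t(x(m))-z_t(x(m'))\|_2\le\Lambda\|m-m'\|_2,\qquad
\|f(x(m))-f(x(m'))\|_1\le\Lambda\|m-m'\|_2 .
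$$

It has *floor* $\eta>0$ if $f$ always gives every label probability at least $\eta$.

AH assume bounded mask derivatives at hard masks in their variance analysis. Definition 1 requires such bounds on the whole cube. A floor amounts to cross-entropy being bounded for every label. We assume nothing about the data distribution.

**Deployment Objective.** A *discrete policy* reads whole features sequentially, using arbitrary memory and private randomness, and outputs a label. It is an *$\varepsilon$-deployment* if its output law is within total variation $\varepsilon$ of $\Pi(x)$ for every $x$. It is *exact* if $\varepsilon=0$. A hard budget bounds the number of features bought on every run. A soft budget bounds its expectation for every $x$.

**Example 1 (Rounding the mask).** Let each of $k$ steps choose between two fresh features with equal logits, and let $f(+1)=\frac14+\frac12\min\{1,\operatorname{dist}(m,\{0,1\}^d)\}$. For $\tau\le1$, each step produces a mask entry in $[\frac14,\frac34]$ with probability at least $\tau/4$. If $1/k\le\tau\le1$, replacing soft actions by hard ones therefore changes the label law by at least $1/40$. The usual rounding can thus require $\tau\ll1/k$.

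## 3 Deploying Relaxed Policies

For a precision $\delta\in(0,1]$, define

$$
\rho(\delta)=C_\tau\Big(\frac{k\Lambda}{\delta}\Big)^{\gamma},\qquad
(\gamma,C_\tau)=
\begin{cases}
\big(\frac{2\tau}{2-\tau},\ (1-\tau)^{-2/(2-\tau)}\big),&\tau<1,\\
(2,\ 1),&\tau\ge1.
\end{cases}
$$

We have $\gamma<1$ exactly when $\tau<2/3$. Since $(1-\tau)^{-1}\le4^\tau$ on $(0,\frac12]$,

$$
\rho(\delta)\le(4k\Lambda/\delta)^{4\tau/3}\qquad\text{for }\tau\le\tfrac12. \tag{1}
$$

### 3.1 Thinned Rollouts

A discrete policy can keep the soft mask in memory. It needs feature values only to evaluate the networks.

The *purchase rule of precision $\delta$* acts whenever a new mask $\tilde m_t$ is formed. It buys features in decreasing order of $\tilde m_{t,a}$ until the unbought part of the mask has Euclidean norm at most $\delta/(\Lambda\sqrt k)$. Let $m_t^\delta$ be $\tilde m_t$ with the unbought entries set to zero. The input $x(m^\delta_t)$ involves only purchased features.

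The *thinned rollout* draws $u_t=z_t(x(m_t^\delta))+G_t$. With probability $q_t$ it stops and predicts with $f(x(m_t^\delta))$. Otherwise it updates the soft mask and applies the purchase rule.

**Proposition 1 (Cost of the purchase rule).** Let $\rho=\rho(\delta)$, and let the logits be arbitrary functions of the earlier path. There is a random variable $N\ge k$ such that, for $v\ge0$,

$$
\mathbb EN\le k(3\rho-2),\qquad \Pr\big(N>9k\rho(1+v/k)^2\big)\le e^{-v}.
$$

For every cost function, the set $A_t$ of features bought for $\tilde m_0,\dots,\tilde m_t$ by all rules with parameter $\delta'\ge\delta$ satisfies

$$
c(A_t)\le\sum_{s<t}c(\tilde r_s)+c_{\max}(N-k).
$$

In particular, $|A_T|\le N$.

**Theorem 1 (Approximate deployment).** Consider a $\Lambda$-regular policy at any temperature. Let $\varepsilon\in(0,1]$ and $\rho=\rho(\varepsilon/12)$. The thinned rollout of precision $\varepsilon/12$ has the following properties.

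*(i)* It is an $\varepsilon$-deployment with soft budget $k(3\rho-2)$.

*(ii)* It remains an $\varepsilon$-deployment when cut off at the hard budget $9k\rho\,(1+k^{-1}\log(2/\varepsilon))^2$.

*(iii)* Suppose $\ell(f(x(m)),y)\in[0,1]$ is $\Lambda$-Lipschitz in $m$. Without a cutoff, its expected loss plus $\alpha$ times its expected acquisition cost is at most

$$
\tilde J+\varepsilon(1+\alpha kc_{\max})+3\alpha kc_{\max}(\rho-1).
$$

For instance, $k=30$, $\Lambda=100$, $\varepsilon=0.01$ and $\tau=0.02$ give a soft budget below $2.2k$ for every $d$.

The theorem is uniform over regular policies, so it applies to the outcome of training.

**Corollary 1 (Training at a fixed temperature).** Let $\mathcal X=\{\pm1\}^d$, $k\le d$ and $\varepsilon,\zeta\in(0,1]$. Set

$$
\Lambda=8\log\frac{8dk}{\varepsilon},\qquad 0<\tau\le\frac{\zeta}{8\log(48k\Lambda/\varepsilon)} .
$$

Consider all $\Lambda$-regular $k$-step policies with $\mathcal F_t=[d]$ and no stopping. Take one whose relaxed classification error is within $\varepsilon$ of the infimum over this class. Its thinned rollout buys at most $(1+\zeta)k$ features in expectation. Its error exceeds that of the best discrete policy with hard budget $k$ by at most $3\varepsilon$.

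### 3.2 Extrapolated Rollouts and Exact Deployment

Halving the precision parameter from $\delta$ to $\delta/2$ changes the label law by $O(\delta)$. We would like to pay for this refinement only with probability $O(\delta)$. On those rare runs, the correction must be magnified by a factor of order $1/\delta$ while still defining a probability distribution. A magnified likelihood ratio is unbounded, so we magnify the change in the logits instead.

**Proposition 2 (Extrapolation).** Let $P$ and $P'$ be the path laws generated by logits $z_t$ and $z_t+\Delta_t$, both functions of the earlier path. Suppose $\sum_t\|\Delta_t\|_2^2\le\delta^2$ on every path, where $0<\delta\le1/8$. Let $Q^+$ and $Q^-$ be generated by the logits

$$
z_{t,a}+\log\Big(1\pm\frac{e^{\Delta_{t,a}}-1}{4\delta}\Big).
$$

Put $Q=(Q^++Q^-)/2$, $L=dP'/dP$ and $R=dQ/dP$. Then, on every path,

$$
|L-1|\le9\delta R,\qquad R\ge\tfrac34 .
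$$

In particular, $\operatorname{TV}(P,P')\le\frac92\delta$.

The pointwise bound involves neither the horizon nor the number of actions. It allows each correction to be implemented by a single rollout.

For a policy with floor $\eta$, let $\upsilon$ be the uniform distribution on $\mathcal Y$, and define

$$
\delta_j=2^{-j}\eta/30,\qquad p_j=2^{-j-1}\eta|\mathcal Y|,\qquad
\bar f_j=\sum_{t\le T}\omega_tf(x(m_t^{\delta_j})).
$$

**Algorithm 1 (Deployment with $J\in\{0,1,\dots,\infty\}$ levels).** Let $p=\sum_{j<J}p_j\le1$. Choose one of the following branches and run its path to the endpoint $T$.

1. With probability $1-p$, use the thinned logits of precision $\delta_0$. Draw the label from $(\bar f_0-p\upsilon)/(1-p)$.
2. With probability $p_j$, for $j<J$, apply the purchase rules of precisions $\delta_j$ and $\delta_{j+1}$. Let $P$ and $P'$ be their thinned path laws. Follow $Q^+$ or $Q^-$ according to a fair coin, using $\delta=\frac32\delta_j$ in Proposition 2. Draw the label from $\upsilon+\Psi_j/p_j$, where

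$$
\Psi_j=\frac{L(\bar f_{j+1}-\upsilon)-(\bar f_j-\upsilon)}{R}.
$$

The ratios $L$ and $R$ are explicit products along the path, given by (3) below. Each network is evaluated at most twice per step.

**Theorem 2 (Exact deployment).** Consider a $\Lambda$-regular policy with floor $\eta$, and let $\rho_0=\rho(\eta/30)$.

*(i)* If $\tau<2/3$, Algorithm 1 with $J=\infty$ is an exact deployment with soft budget

$$
k\Big(\frac{3\rho_0}{2^{1-\gamma}-1}-2\Big).
$$

*(ii)* For every $\tau>0$ and $\varepsilon\in(0,1]$, the choice $J=\lfloor\log_2(1/\varepsilon)\rfloor$ gives an $\varepsilon$-deployment with soft budget $3k\rho_0\sum_{j=0}^{J}2^{(\gamma-1)j}$.

By (1), the budget in *(i)* is $(1+o(1))k$ whenever $\tau\log(2k\Lambda/\eta)\to0$. For fixed $\Lambda$ and $\eta$, a temperature $\tau\ll1/\log k$ therefore gives zero deployment error and vanishing relative overhead. Compare the requirement $\tau\ll1/k$ in Example 1.

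**Corollary 2 (Unbiased pathwise gradients).** Let $\tau<2/3$, and fix the available actions and $T$ in advance. On an open parameter set, suppose that the networks do not take hard actions as input, are $\Lambda$-regular with floor $\eta$, and have uniformly bounded continuous derivatives in the parameters and the mask. Let $\ell(f,y)$ be linear in $f$, as is $1-f_y$. Then backpropagation through the relaxed prediction loss gives an unbiased gradient of the expected prediction loss of the exact deployment.

Fixed feasible sets matter here because excluding earlier hard actions makes the sampled loss discontinuous at ties. Theorems 1 and 2 do not need this restriction.

### 3.3 Lower Bounds

A large deployment cost might only reflect the difficulty of imitating a particular policy. The next result rules this out: no cheaper discrete policy is as accurate.

**Theorem 3 (Relaxation gap).** For each $\tau\ne1$ there is $c>0$ such that the following holds for all $k\ge1$, $\Lambda\ge1$ and $b\in(0,1]$. There is a distribution with binary features and labels on which a $\Lambda$-regular policy with floor $1/4$ has accuracy at least $\frac12+cb$, while every discrete policy has accuracy at most

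$$
\frac12+\frac12\Pr\Big(\text{it buys more than }ck(k\Lambda/b)^\gamma\text{ features}\Big).
$$

One absolute constant $c$ works for all $\tau\le1/2$. For $\tau=1$, the statement holds with any fixed exponent in $(0,2)$ in place of $\gamma$.

Let $0<\varepsilon\le c/2$ and take $b=2\varepsilon/c$. A policy within $\varepsilon$ of the relaxed accuracy must buy $\Omega(k(k\Lambda/\varepsilon)^\gamma)$ features with probability at least $2\varepsilon$. Taking $b=1$ instead forces an expected $\Omega(k(k\Lambda)^\gamma)$ purchases. Matching the accuracy exactly requires at least $2c^2k(k\Lambda)^\gamma b^{1-\gamma}$ expected purchases. This diverges as $b\to0$ for every $\tau>2/3$, using an exponent in $(1,2)$ at $\tau=1$. Together with Theorems 1 and 2, these observations give Table 1.

**Table 1.** Worst-case deployment budgets over all dimensions and $\Lambda$-regular policies with floor $\eta\le1/4$, up to factors depending only on $\tau$ and $\eta$. We assume $0<\varepsilon\le c/2$. The hard-budget upper bounds also assume $\varepsilon\ge e^{-k}$.

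| Temperature | Hard budget, error $\varepsilon$ | Soft budget, error $\varepsilon$ | Soft budget, exact |
|---|---|---|---|
| $\tau<2/3$ | $k(k\Lambda/\varepsilon)^\gamma$ | $k(k\Lambda)^\gamma$ | $k(k\Lambda)^\gamma$ |
| $2/3<\tau<1$ | $k(k\Lambda/\varepsilon)^\gamma$ | $k(k\Lambda)^\gamma\varepsilon^{1-\gamma}$ | unbounded |
| $\tau>1$ | $k(k\Lambda/\varepsilon)^2$ | $k(k\Lambda)^2/\varepsilon$ | unbounded |

For $\tau\le1/2$ and a fixed floor $\eta\le1/4$, exact deployment thus has bounded worst-case overhead if and only if $\tau\log(k\Lambda)$ is bounded. Letting $\Lambda\to\infty$ also shows that some regularity assumption is necessary at every temperature.

For $k\ge2$, our construction uses the step index, which the networks of AH do not receive. The exponent of $k$ could be smaller in their narrower class. The case $k=1$ lies in their class and already gives the dependence on $\Lambda$ and $\varepsilon$ and the threshold $2/3$.

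The polynomial dependence on $k$ comes from the noise, which hides small logit errors from later steps.

**Proposition 3 (Exponential gap without noise).** Set $G_t=0$, and let $k\ge2$ and $\Lambda\ge\max\{1,16\tau\}$. On some binary problem, a $\Lambda$-regular policy with floor $1/4$ has accuracy at least $\frac12+\frac1{36}$, whereas every discrete policy with hard budget $4^k/20$ has accuracy $\frac12$.

## 4 Conclusion

Below temperature $2/3$, a Lipschitz relaxed policy with a probability floor has exactly the label law of a discrete policy whose expected cost does not depend on the dimension. Above that temperature this can fail, although approximate deployment remains polynomial.

Our results concern the fully relaxed rollout and do not analyze the straight-through estimator or the convergence of training. Exactness concerns the sampled label. Nonlinear losses such as bounded Lipschitz cross-entropy are covered approximately by Theorem 1. The deployed policy may exceed the original per-instance budget, and we have not tested it experimentally. Exact deployment at $\tau=2/3$ remains open.

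## References

- E. Agustsson and L. Theis. Universally quantized neural compression. *NeurIPS*, 2020.
- L. Aronsson and M. Haghir Chehreghani. Non-myopic active feature acquisition via pathwise policy gradients. arXiv:2605.05511, 2026.
- H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan. Secure computation from random error correcting codes. *EUROCRYPT*, 2007.
- I. Covert, W. Qiu, M. Lu, N. Kim, N. White, and S.-I. Lee. Learning to maximize mutual information for dynamic feature selection. *ICML*, 2023.
- A. Ghosh and A. Lan. DiFA: Differentiable feature acquisition. *AAAI*, 2023.
- D. He and L. Wu. Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786, 2026.
- D. R. Ivanova, J. Jennings, T. Rainforth, C. Zhang, and A. Foster. CO-BED: Information-theoretic contextual optimization via Bayesian experimental design. *ICML*, 2023.
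- P. E. Jacob and A. H. Thiery. On nonnegative unbiased estimators. *Annals of Statistics*, 2015.
- E. Jang, S. Gu, and B. Poole. Categorical reparameterization with Gumbel-Softmax. *ICLR*, 2017.
- M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.
- C. J. Maddison, A. Mnih, and Y. W. Teh. The Concrete distribution: A continuous relaxation of discrete random variables. *ICLR*, 2017.
- A. Martins and R. Astudillo. From softmax to sparsemax. *ICML*, 2016.
- G. Pflug. *Optimization of Stochastic Models*. Kluwer, 1996.
- J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 1997.
- C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- A. Shekhovtsov. Bias-variance tradeoffs in single-sample binary gradient estimators. *GCPR*, 2021.

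## A Relation to Prior Work

**Relaxation bias.** The closest result is Theorem 2 of AH, which gives consistency as $\tau\to0$ for fixed networks. Shekhovtsov (2021) quantifies the bias and variance of relaxed binary gradient estimators. He & Wu (2026) show that common discrete distributions admit no pathwise identity valid for all differentiable test functions. Corollary 2 is compatible with this, because the deployed policy is not the categorical policy obtained by rounding. Ivanova et al. (2023) observe experimentally that soft training can overestimate the value of a design.

Implementing a training relaxation at test time has a precedent in compression (Agustsson & Theis, 2020). Sparse transformations (Martins & Astudillo, 2016) avoid dense masks by changing the relaxation, whereas our results apply to Gumbel–Softmax policies as trained.

**Techniques.** Exponential races also appear in the variance proof of AH. For equal logits and $\tau<1$, the power law behind Proposition 1 is that of Poisson–Dirichlet weights (Pitman & Yor, 1997). Algorithm 1 uses the randomized telescoping of Rhee & Glynn (2015). Converting estimates into samples is a Bernoulli factory problem (Keane & O'Brien, 1994), and unbiasedness alone does not ensure the required nonnegativity (Jacob & Thiery, 2015). Proposition 2 supplies the missing pointwise bound. Its use of two auxiliary laws resembles weak derivatives (Pflug, 1996). The lower bounds use secret sharing from random linear codes (Chen et al., 2007).

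## B Proofs

### B.1 Proof of Proposition 1

Write $\beta=\delta/(\Lambda\sqrt k)$.

**1. A pathwise bound.** For $\theta\in(0,1]$, let

$$
M(\theta)=k-T+\sum_{t<T}\sum_a\min\{1,\tilde r_{t,a}/\theta\}.
$$

The mask recursion gives $\tilde m_{t,a}\le\sum_{s<t}\tilde r_{s,a}$, and hence

$$
\min\{1,\tilde m_{t,a}/\theta\}\le\sum_{s<t}\min\{1,\tilde r_{s,a}/\theta\}. \tag{2}
$$

The entries of $\tilde m_t$ that are at most $\theta$ therefore have squared norm at most $\theta^2M(\theta)$.

Suppose $\theta^2M(\theta)\le\beta^2$, where $\theta$ may depend on the whole path. Then no rule with $\delta'\ge\delta$ ever buys a feature whose current mask entry is at most $\theta$. Masks are nondecreasing, so every $a\in A_t$ has $\tilde m_{t,a}>\theta$. Using (2) and $\min\{1,r/\theta\}\ge r$ for $r\in[0,1]$,

$$
c(A_t)\le\sum_{s<t}\sum_ac(a)\min\{1,\tilde r_{s,a}/\theta\}
\le\sum_{s<t}c(\tilde r_s)+c_{\max}(M(\theta)-k).
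$$

It suffices to find such a $\theta$ with $M(\theta)\le N$. For $\tau\ge1$, take $\theta=\beta^2/k$. Then $M(\theta)\le k/\theta=k\rho$, and $N=k\rho$ has all the stated properties.

For $\tau<1$, put $n=k\rho$ and $\theta_*=\beta/\sqrt n$. The definition of $\rho$ is equivalent to $\rho=\theta_*^{-\tau}/(1-\tau)$. Define

$$
w_{t,a}=\exp\Big(u_{t,a}-\max_{a'\in\mathcal F_t}u_{t,a'}\Big),\qquad
X_t=\sum_{a\in\mathcal F_t}\min\{1,w_{t,a}^{1/\tau}/\theta_*\},
$$

with $X_t=1$ for $T\le t<k$. Let $S=\sum_{t<k}X_t$. Since $\tilde r_{t,a}\le w_{t,a}^{1/\tau}$, we have $S\ge M(\theta_*)\ge k$.

Choose $\theta=\theta_*\min\{1,n/S\}$. The function $\theta M(\theta)$ is nondecreasing, so $\theta M(\theta)\le\theta_*S$. Consequently

$$
\theta^2M(\theta)\le\theta_*^2n=\beta^2,\qquad M(\theta)\le N:=\max\{S,S^2/n\}.
$$

**2. One step.** Condition on the path before step $t<T$, and let $\pi$ be the softmax of the feasible feature logits. The clocks $E_a=e^{-u_{t,a}}\sum_{a'\in\mathcal F_t}e^{z_{t,a'}}$ are independent exponentials with rates $\pi_a$. Their minimum $E_*$ has rate one, and $w_{t,a}=E_*/E_a$.

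Given $E_*$ and the winner, the other residuals $E_a-E_*$ are independent exponentials with their original rates. For a loser $a$ and $s\in(0,1)$, the conditional probability that $w_{t,a}^{1/\tau}>s\theta_*$ is at most

$$
\pi_aE_*\big((s\theta_*)^{-\tau}-1\big).
$$

Integrate over $s$ and sum over $a$. Conditionally, $X_t-1$ is a sum of independent $[0,1]$ variables with total mean at most $E_*(\rho-1)$. Averaging over $E_*$ gives

$$
\mathbb EX_t\le\rho,\qquad
\mathbb EX_t^2\le1+3(\rho-1)+2(\rho-1)^2=2\rho^2-\rho .
$$

For $e^\lambda=1+1/(2\rho)$, the same representation gives

$$
\mathbb Ee^{\lambda X_t}\le e^\lambda\,\mathbb Ee^{E_*(\rho-1)/(2\rho)}=\frac{2\rho+1}{\rho+1}\le2.
$$

These conditional bounds also hold when $t\ge T$.

**3. The trajectory.** Successive conditioning yields

$$
\mathbb ES^2\le k(2\rho^2-\rho)+k(k-1)\rho^2=n^2+n(\rho-1).
$$

Since $S\ge k$, we have $N\le S^2/n+n-k$. Thus $\mathbb EN\le2n-k+\rho-1\le k(3\rho-2)$.

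Finally, $\lambda\ge1/(3\rho)$, so

$$
\Pr\big(S>3\rho(k+v)\big)\le2^ke^{-(k+v)}\le e^{-v}.
$$

Outside this event, $N\le9k\rho(1+v/k)^2$. $\square$

### B.2 Proof of Proposition 2

Put $\psi_{t,a}=e^{\Delta_{t,a}}-1$. Then $|\psi_{t,a}|\le2|\Delta_{t,a}|$, so $\sum_{t,a}\psi_{t,a}^2\le4\delta^2$. Define

$$
\xi_{t,a}=e^{z_{t,a}-u_{t,a}},\qquad H=\sum_{t,a}\psi_{t,a}(1-\xi_{t,a}).
$$

For $|\lambda|\le1/(4\delta)$, we have $|\lambda\psi_{t,a}|\le1/2$. A Gumbel variable with location $z$ has density $\exp(z-u-e^{z-u})$. The path law with logits $z+\log(1+\lambda\psi)$ therefore has density

$$
L_\lambda=\prod_{t,a}(1+\lambda\psi_{t,a})\,e^{-\lambda\psi_{t,a}\xi_{t,a}} \tag{3}
$$

relative to $P$. Since $-v^2\le\log(1+v)-v\le0$ for $|v|\le1/2$,

$$
\lambda H-4\lambda^2\delta^2\le\log L_\lambda\le\lambda H.
$$

Set $s=|H|/(4\delta)$. Taking $\lambda=\pm1/(4\delta)$ gives $R\ge e^{-1/4}\cosh s\ge3/4$. Taking $\lambda=1$ and using $\delta\le1/8$,

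$$
|L-1|\le|\log L|\max\{1,L\}\le(|H|+4\delta^2)e^{|H|}\le\delta\big(4s+\tfrac12\big)e^{s/2}.
$$

Now $(4s+\frac12)e^{-s/2}\le8/e+\frac12<3.45$. Hence

$$
|L-1|\le6.9\,\delta\cosh s\le6.9\,e^{1/4}\delta R\le9\delta R .
$$

Integrating against $P$ proves the total variation bound. $\square$

### B.3 Proof of Theorem 1

Fix $x$ and $\delta\le1/8$. Regularity and the purchase rule imply, on every path,

$$
\sum_{t<T}\|z_t(x(\tilde m_t))-z_t(x(m_t^\delta))\|_2^2\le\delta^2,\qquad
\|f(x(\tilde m_t))-f(x(m_t^\delta))\|_1\le\delta. \tag{4}
$$

By Proposition 2, the relaxed and thinned path laws are within $\frac92\delta$ in total variation. Given the same path, their label distributions are within $\delta/2$. The thinned label law $\Pi^\delta(x)$ therefore satisfies

$$
\operatorname{TV}(\Pi^\delta(x),\Pi(x))\le5\delta. \tag{5}
$$

Take $\delta=\varepsilon/12$. For fixed $x$, the thinned logits are functions of the earlier path, so Proposition 1 applies. This proves *(i)*. Its tail bound with $v=\log(2/\varepsilon)$ shows that the cutoff intervenes with probability at most $\varepsilon/2$, which proves *(ii)*.

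For *(iii)*, fix also $y$. The relaxed return is a function of the path with values in $[0,1+\alpha kc_{\max}]$. Changing to the thinned path law raises its mean by at most $\frac92\delta(1+\alpha kc_{\max})$. Replacing $\tilde m_t$ by $m_t^\delta$ in the loss adds at most $\delta$. By Proposition 1, replacing the relaxed cost by the actual cost adds at most $\alpha c_{\max}\mathbb E(N-k)\le3\alpha kc_{\max}(\rho-1)$. Sum these terms and average over the data. $\square$

### B.4 Proof of Theorem 2

**1. The algorithm is well defined.** The floor gives $p\le\eta|\mathcal Y|\le1$ and $\bar f_0\ge p\upsilon$ coordinatewise. Thus the first branch outputs a distribution whenever it has positive probability.

By (4) and the triangle inequality, the logits of precisions $\delta_j$ and $\delta_{j+1}$ satisfy Proposition 2 with parameter $\frac32\delta_j\le1/8$. Also,

$$
\|\bar f_{j+1}-\bar f_j\|_\infty\le\tfrac12\|\bar f_{j+1}-\bar f_j\|_1\le\tfrac34\delta_j .
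$$

It follows that

$$
\|\Psi_j\|_\infty\le\frac{|L-1|+\|\bar f_{j+1}-\bar f_j\|_\infty}{R}\le15\delta_j=\frac{p_j}{|\mathcal Y|}.
$$

The coordinates of $\Psi_j$ sum to zero, so $\upsilon+\Psi_j/p_j$ is a distribution. The extrapolated logits, the ratios (3) and both predictions use only purchased features.

**2. The label law.** Changing measure gives

$$
\mathbb E_Q\Psi_j=\mathbb E_{P'}[\bar f_{j+1}-\upsilon]-\mathbb E_P[\bar f_j-\upsilon]
=\Pi^{\delta_{j+1}}(x)-\Pi^{\delta_j}(x).
$$

The output law is therefore

$$
\Pi^{\delta_0}(x)-p\upsilon+\sum_{j<J}\big(p_j\upsilon+\Pi^{\delta_{j+1}}(x)-\Pi^{\delta_j}(x)\big).
$$

For finite $J$, this equals $\Pi^{\delta_J}(x)$. With $J=\lfloor\log_2(1/\varepsilon)\rfloor$, its error is at most $5\delta_J\le\varepsilon$ by (5). For $J=\infty$, the series converges absolutely and the output law is $\Pi(x)$.

**3. The cost.** Let $n_j=k(3\cdot2^{\gamma j}\rho_0-2)$. Proposition 1 allows arbitrary logits, so it applies to $Q^+$ and $Q^-$. The first branch buys at most $n_0$ features in expectation, and branch $j$ at most $n_{j+1}$. Since $p_j\le2^{-j-1}$, the expected total is at most

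$$
n_0+\sum_{j<J}2^{-j-1}(n_{j+1}-n_0).
$$

For finite $J$, this is at most $\sum_{j=0}^J2^{-j}n_j$, which proves *(ii)*. For $J=\infty$ and $\gamma<1$, it equals

$$
\sum_{j\ge1}2^{-j}n_j=k\Big(\frac{3\rho_0}{2^{1-\gamma}-1}-2\Big).\qquad\square
$$

### B.5 Proof of Corollary 1

We first show that the regular class nearly contains an optimal discrete policy. Take an optimal deterministic decision tree of depth exactly $k$, with no repeated features. Identify each node $\nu$ with its partial assignment in $\{0,\pm1\}^d$. Let $a(\nu)$ be its next feature, and let $y(\nu)$ be its label if it is a leaf.

Define $B_\nu(v)=\min\{1,(2-4\|v-\nu\|_2)_+\}$. These functions are $4$-Lipschitz, and at most one is positive at any point. With $v=m\odot x$ and $K=\Lambda/4$, set

$$
z_t=K\sum_{\nu\text{ at depth }t}B_\nu(v)\,e_{a(\nu)},\qquad
f=\upsilon+\sum_{\nu\text{ a leaf}}B_\nu(v)\,(e_{y(\nu)}-\upsilon).
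$$

Their Lipschitz constants are at most $\Lambda$ and $8\le\Lambda$, respectively.

Fix $x$, and let $a_t$ be the tree's actions on $x$. A difference of two independent Gumbel variables exceeds $s$ with probability at most $e^{-s}$. With probability at least $1-\varepsilon$, we therefore have $G_{t,a}-G_{t,a_t}\le\log(dk/\varepsilon)$ for all $t$ and $a$.

On this event, we claim that $\tilde m_t$ is within $t/(4k)$ of the tree's mask in $\ell_1$. If this holds at step $t$, then $z_t=Ke_{a_t}$. Since $K-\log(dk/\varepsilon)\ge\log(8dk)$ and $\tau\le1$, we get $1-\tilde r_{t,a_t}\le1/(8k)$. The mask error grows by at most $\|\tilde r_t-e_{a_t}\|_1\le1/(4k)$, which proves the claim by induction. At step $k$, the predictor returns the tree's label.

The infimum of the relaxed error thus exceeds the discrete optimum by at most $\varepsilon$. Optimization and deployment each add at most $\varepsilon$. Finally, (1) gives $\rho(\varepsilon/12)\le e^{\zeta/6}\le1+\zeta/3$, and Theorem 1*(i)* gives the budget. $\square$

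### B.6 Proof of Corollary 2

By Theorem 2 and linearity of the loss, the relaxed and deployed expected prediction losses agree at every parameter value. For fixed data and noise, the relaxed loss is a finite composition of continuously differentiable maps. At fixed $\tau>0$, their derivatives are bounded uniformly in the data and noise. Dominated convergence permits differentiation under the expectation. $\square$

### B.7 Proof of Theorem 3

The policy first collects a weak signal from many fractional observations. It then records that signal repeatedly in its own mask.

**1. The data.** For every $D\ge1$, there is a distribution on $(x,y)\in\{\pm1\}^D\times\{\pm1\}$, with $y$ uniform, such that:

- *(a)* any set of at most $D/20$ features is jointly independent of $y$;
- *(b)* feature vectors with different labels differ in more than $D/20$ coordinates.

For $D<20$, let every feature equal $y$. Otherwise, let $K=\lceil D/2\rceil$, fix a nonzero $v_0\in\mathbb F_2^K$, and choose $v_1,\dots,v_D$ independently and uniformly. For uniform $s\in\mathbb F_2^K$, set $x_a=(-1)^{\langle s,v_a\rangle}$ and $y=(-1)^{\langle s,v_0\rangle}$.

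There are at most $2^{0.29D}$ subsets of size at most $D/20$. Property *(a)* can fail only if one of them sums to $v_0$, which has probability at most $2^{0.29D-K}$. Property *(b)* can fail only if some nonzero $s$ has $\langle s,v_a\rangle=1$ for at most $D/20$ indices. This has probability at most $2^{K+0.29D-D}$. The two probabilities sum to less than one, so suitable vectors exist.

Fix the random coins of a discrete policy. Each transcript ending after at most $D/20$ purchases is an event determined by at most $D/20$ fixed features. By *(a)*, the label is uniform on that event. Hence

$$
\text{accuracy}\le\tfrac12+\tfrac12\Pr(\text{more than }D/20\text{ purchases}). \tag{6}
$$

Adding constant features does not affect this bound.

Let $\mathcal C_y$ be the set of feature vectors with label $y$. With $(\cdot)_-$ denoting the coordinatewise negative part, define

$$
g(v)=\min_{x'\in\mathcal C_{-1}}\|(v\odot x')_-\|_2-\min_{x'\in\mathcal C_{+1}}\|(v\odot x')_-\|_2 .
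$$

This function is $2$-Lipschitz. For $x\in\mathcal C_y$,

$$
g(m\odot x)=yh,\qquad h=\min_{x'\in\mathcal C_{-y}}\Big(\sum_{a:\,x_a\ne x'_a}m_a^2\Big)^{1/2}. \tag{7}
$$

**2. Typical mask entries.** Put $\kappa=1/\gamma+1/2$, using the chosen exponent when $\tau=1$. For equal logits on $n$ features, we claim that

$$
\Pr\big(\tilde r_1<(c_1/n)^\kappa\big)\le1/80, \tag{8}
$$

where $c_1\in(0,1]$ does not depend on $n$.

Write $\tilde r_1=E_1^{-1/\tau}/W$, where $W=\sum_{a\le n}E_a^{-1/\tau}$ and the $E_a$ are independent unit exponentials. We have $\Pr(E_1>6)\le1/240$. With $v=1/(240n)$, we also have $\Pr(\min_aE_a<v)\le1/240$.

If $\tau<1$, then $\kappa=1/\tau$ and

$$
\mathbb E\sum_aE_a^{-1/\tau}\mathbf 1\{E_a\ge v\}\le\frac1{240}\cdot\frac{\tau}{1-\tau}\,v^{-1/\tau}.
$$

Markov's inequality gives $\tilde r_1\ge\frac{1-\tau}{\tau}(1440n)^{-1/\tau}$ outside an event of probability $1/80$. This proves (8), with $c_1=1/1440$ for all $\tau\le1/2$.

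If $\tau>1$, then $\kappa=1$, and we apply Markov's inequality to $\mathbb EW=n\Gamma(1-1/\tau)$. If $\tau=1$, the truncated expectation is at most $n(1+\log(1/v))$, which is $O(n^\kappa)$ for every $\kappa>1$.

**3. Collecting the signal.** Let

$$
k_1=\lceil k/2\rceil,\qquad k_2=\lfloor k/2\rfloor,\qquad
n=\max\{1,\lfloor c_1(k\Lambda/b)^\gamma\rfloor\},\qquad D=nk_1 .
$$

Then $D/20\ge(c_1/80)\,k(k\Lambda/b)^\gamma$, so (6) has the required form.

Split the $D$ features into $k_1$ blocks of size $n$. Each of the first $k_1$ steps has one block as its feasible set, with equal logits. Stopping is unavailable throughout.

By (8) and Markov's inequality, with probability at least $1/2$ no more than $D/40$ mask entries are below $(c_1/n)^\kappa$. If $n\ge2$, property *(b)* and (7) then give

$$
h\ge\sqrt{D/40}\,(c_1/n)^\kappa
=\sqrt{c_1k_1/40}\,(c_1/n)^{1/\gamma}
\ge\sqrt{c_1k_1/40}\;\frac{b}{k\Lambda}. \tag{9}
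$$

If $n=1$, all these mask entries equal one. Then $h\ge1$, and the final bound in (9) still holds.

For $k=1$, let $f(+1)$ be $\frac12+\Lambda g(m\odot x)/4$, clipped to $[\frac14,\frac34]$. This predictor is $\Lambda$-regular. Its accuracy is $\frac12+\frac14\mathbb E\min\{1,\Lambda h\}$, and (9) completes this case.

**4. Recording the signal.** Suppose $k\ge2$, and put $\nu=k_2^{-1/2}$. Each remaining step chooses between two fresh constant features. The second has logit zero. The first has logit $\Lambda g/2$, clipped to $[-\nu,\nu]$, where $g$ is evaluated on the original $D$ features. By (7), this logit equals $y\sigma$, with

$$
\sigma=\min\{\Lambda h/2,\nu\}.
$$

Since $\sqrt{k_1k_2}\ge k/3$, inequality (9) gives $\sqrt{k_2}\,\sigma\ge\frac16\sqrt{c_1/40}\;b$ with probability at least $1/2$.

For each pair $t$, let $V_t$ be twice the mask entry of its first feature, minus one. Define

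$$
f(+1)=\frac12+\frac14\sin\Big(\nu\sum_tV_t\Big).
$$

The logits are $\Lambda$-Lipschitz. The predictor is $1$-Lipschitz into $\ell_1$ and has floor $1/4$.

Condition on the instance and the first phase. The variables $yV_t$ are independent copies of $V=\tanh((\sigma+Z)/(2\tau))$, where $Z$ has the standard logistic density $\varphi$. With $\chi=\mathbb Ee^{i\nu V}$, the conditional accuracy is $\frac12+\frac14\operatorname{Im}(\chi^{k_2})$. Moreover,

$$
\operatorname{Im}\chi=\int_0^\infty\sin\Big(\nu\tanh\frac{v}{2\tau}\Big)\big[\varphi(v-\sigma)-\varphi(v+\sigma)\big]\,dv .
$$

The bracket is nonnegative. Its integral over $(0,\infty)$ is $\Pr(|Z|\le\sigma)\le\sigma/2$. Its integral over $(1,\infty)$ is $\Pr(|Z-1|\le\sigma)\ge2\sigma\varphi(2)\ge\sigma/5$. Using $v/2\le\sin v\le v$ on $[0,1]$, we obtain

$$
\frac{\nu\sigma}{10}\tanh\frac1{2\tau}\le\operatorname{Im}\chi\le\frac{\nu\sigma}{2}.
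$$

Also $\operatorname{Re}\chi\ge1-\nu^2/2\ge1/2$. Hence $|\chi|^{k_2}\ge1/2$ and $\operatorname{Im}\chi\le\arg\chi\le\nu\sigma\le1/k_2$. It follows that

$$
\operatorname{Im}(\chi^{k_2})\ge\tfrac14k_2\operatorname{Im}\chi\ge\frac{\sqrt{k_2}\,\sigma}{40}\tanh\frac1{2\tau}\ge0 .
$$

Averaging over the instance and the first phase gives accuracy at least $\frac12+cb$. All constants are absolute when $\tau\le1/2$. $\square$

### B.8 Proof of Proposition 3

Use the data from Part 1 of Appendix B.7 with $D=4^k$. The claim about discrete policies follows from property *(a)* and the argument for (6).

The first relaxed step uses equal logits on all $D$ features, so each mask entry is $1/D$. By (7), $V_0:=g(m\odot x)$ satisfies $yV_0\ge(20D)^{-1/2}$.

For $t=1,\dots,k-1$, use a fresh pair of constant features with logits $(\Lambda V_{t-1}/2,0)$. Let $V_t$ be twice the first mask entry of that pair, minus one. These logits are $\Lambda$-Lipschitz, and

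$$
yV_t=\tanh\frac{\Lambda\,yV_{t-1}}{4\tau}\ge\tanh(4yV_{t-1})\ge\min\{2yV_{t-1},\tfrac12\}.
$$

Thus $yV_{k-1}\ge1/(2\sqrt{20})\ge1/9$. The predictor $f(+1)=\frac12+V_{k-1}/4$ is $\Lambda$-regular, has floor $1/4$, and attains accuracy at least $\frac12+\frac1{36}$. $\square$
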